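# Counting the Behaviours That Reward Uncertainty Pays For

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the best of $n$ sampled actions under an uncertain reward function makes a diverse policy optimal. This objective, ROSA+Max, has an exact theory for one-hot rewards, where $m$ reward functions call for at most $m$ actions. Yet reward models usually return graded scores, and two graded rewards can already call for a continuum of actions. We ask how much of this diversity the objective pays for: how much value is lost by the best policy that uses only $N$ distinct actions? We determine the worst-case loss up to absolute constants, for all $m$, $n$ and $N$. For $N\ge m$ it is $m\min\{m,n\}(1-1/m)^n/N^2$, with no logarithmic factors and no dependence on the action space. When $n\le 2m$, the number of actions needed for accuracy $\varepsilon$ is therefore of order $\min\{n/\varepsilon,\sqrt{nm/\varepsilon}\}$. The exponent is not confined to worst cases: every non-degenerate finite ensemble of smooth rewards loses $\Theta(N^{-2})$, in every dimension. By contrast, the Softmax set function, which shares its optimum with the max for uniform one-hot rewards, never pays for more than $O(m\log(1/\varepsilon))$ actions.

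## 1 Introduction

A policy that maximizes one expected reward has no reason to randomize. GX-Chen et al. (2026) obtain such a reason from uncertainty about the reward. Their *Randomized Objectives, Set Actions* (ROSA) criterion draws a reward function, draws $n$ actions from the policy, and scores the actions together, for instance by their maximum reward. For $m$ equally likely one-hot rewards, they prove that the optimal policy is uniform over the $m$ rewarded actions, under both the Max and the Softmax set functions.

That analysis suggests a simple accounting, in which each reward function buys one behaviour. For binary rewards this is essentially right, since any policy can be replaced without loss by one on $m+1$ actions. For graded rewards it fails. Two quadratic rewards on an interval can make the uniform distribution the unique optimal policy (Section 3.1).

The support of the exact optimum is therefore a poor guide to how much diversity an ensemble secures. If a policy with a few actions scores almost as well, the objective offers little protection against collapse onto that policy. In this work we measure diversity by *what it costs to give it up*, and ask how that cost depends on the ensemble size and the action set size.

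Our contributions are the following:

- We find the worst-case cost of restricting ROSA+Max to $N$ actions, with matching upper and lower bounds over the whole range of $m$, $n$ and $N$ (Sec. 3.2).
- We deduce that, for $N\ge m$, this cost is largest when $n$ is of order $m$. This supports, for general rewards, a hyperparameter recommendation previously derived for one-hot rewards (Sec. 3.3).
- We refine the upper bound for unequal weights, show that the rate $N^{-2}$ holds for individual smooth ensembles, and separate Max from Softmax exponentially (Sec. 4).

## 2 Background

We work at a single state, with a measurable action space $\mathcal Y$. An *ensemble* $\rho$ consists of $m\ge2$ measurable reward functions $R_1,\dots,R_m:\mathcal Y\to[0,1]$, not necessarily distinct, with positive probabilities $\alpha_1,\dots,\alpha_m$. For an action set size $n\ge2$, the **ROSA+Max criterion** is
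$$
\mathcal J(\pi)=\sum_{k=1}^m\alpha_k\,\mathbb E_{Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\pi}\Big[\max_{1\le i\le n}R_k(Y_i)\Big].\tag{1}
$$
We write $q=1-1/m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

### 2.1 Compressing a policy with standard tools

Three familiar devices replace a policy by one on $N$ actions.

*Sampling* keeps the empirical distribution of $N$ draws, as in sparse approximation of mixed strategies (Althöfer, 1994; Lipton and Young, 1994). It loses $O(n/N)$, and makes no use of the ensemble being finite.

*Moment matching* uses the following form of Carathéodory's theorem (Richter, 1957; Bayer and Teichmann, 2006). Given a probability measure and $r$ integrable functions, some probability measure on at most $r+1$ points gives those functions the same expectations. This is lossless for binary rewards once $N\ge m+1$. Applied to graded rewards after rounding, it loses $O(m/N)$.

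*Covering the peaks* plays a maximizer of each reward with probability $1/m$. It loses at most $q^n$, and gains nothing from $N>m$.

None of these bounds decays faster than $1/N$.

## 3 The value of diversity under a finite ensemble

### 3.1 The cost of a small support

We define the **value of diversity beyond $N$ actions**, and its worst case, by
$$
\Delta_N(\rho)=\sup_\pi\mathcal J(\pi)-\sup_{|\operatorname{supp}\pi|\le N}\mathcal J(\pi),\qquad V(m,n,N)=\sup_{\mathcal Y,\rho}\Delta_N(\rho).
$$
The last supremum ranges over all action spaces and all ensembles of size $m$.

For intuition, take $\mathcal Y=[0,1]$, $n=2$, and the equally likely rewards $1-y^2$ and $1-(1-y)^2$. If $G$ is the distribution function of the policy, then
$$
\mathcal J(\pi)=1-\int_0^1\big[t(1-G(t))^2+(1-t)G(t)^2\big]dt=\frac56-\int_0^1(G(t)-t)^2dt .
$$
The unique optimum is the uniform distribution. An equal mixture of the two peaks loses $1/12$, exactly as much as the deterministic action $1/2$. Equal masses at the midpoints of $N$ equal subintervals lose $1/(12N^2)$.

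A similar identity holds in general. Given a policy $\pi$, put
$$
F_k(t)=\pi(R_k\le t),\qquad \Phi_k(r)=\int_0^rF_k(t)^{n-1}dt,\qquad \phi(y)=\sum_k\alpha_k\Phi_k(R_k(y)),
$$
and let $D(F,G)=G^n-F^n-nF^{n-1}(G-F)$, which is non-negative by convexity.

**Lemma 3.1. Exact expansion of ROSA+Max.** *For any policy $\pi'$, with $G_k(t)=\pi'(R_k\le t)$,*
$$
\mathcal J(\pi)-\mathcal J(\pi')=n\int\phi\,d(\pi-\pi')+\sum_k\alpha_k\int_0^1D(F_k(t),G_k(t))\,dt.\tag{2}
$$
*A policy $\pi$ concentrated on $A\subseteq\mathcal Y$ is optimal among such policies if and only if $\phi\le c$ on $A$, where $c=\int\phi\,d\pi$. In that case $\phi=c$ holds $\pi$-almost everywhere.*

Reweighting an optimal policy thus has no first-order cost. Proofs of all results are in Appendix A.

### 3.2 Theoretical analysis of the worst case

**Theorem 3.2. Worst-case value of diversity.** *For all $m\ge2$, $n\ge2$ and $N\ge1$,*
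$$
V(m,n,N)\asymp
\begin{cases}
\min\Big\{1,\dfrac nN\Big\}\Big[1-\dfrac Nm+\Big(1-\dfrac1m\Big)^n\Big], & N\le m,\\[2.5ex]
\dfrac{m\min\{m,n\}}{N^2}\Big(1-\dfrac1m\Big)^n, & N\ge m.
\end{cases}
$$

The main content is the second line. For its upper bound, we repeatedly prune a policy that is optimal on its own support. Each reward orders the actions. We cut each order into blocks, and reweight the actions so that every block keeps its mass while some actions disappear. Enough freedom remains to do this in a direction of low curvature. When $n>m$ we also use the optimality condition, which limits the mass that different rewards can share.

For the lower bound, we run Lemma 3.1 backwards. We choose a policy that is hard to compress, and construct rewards that make it optimal.

### 3.3 Choosing the ensemble size and the action set size

GX-Chen et al. (2026) recommend $2\le n<2m$, based on the curvature of the one-hot objective. In that range $q^n\ge1/16$, and Theorem 3.2 simplifies.

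**Corollary 3.3.** *If $2\le n\le2m$, then $V(m,n,N)\asymp\min\{1,\,n/N,\,nm/N^2\}$. For $\varepsilon$ below an absolute constant, the least $N$ with $V(m,n,N)\le\varepsilon$ satisfies*
$$
N\asymp\min\Big\{\frac n\varepsilon,\ \sqrt{\frac{nm}{\varepsilon}}\Big\}.
$$

At high accuracy, the ensemble size and the set size therefore enter through their geometric mean. However large the action space is, some $\varepsilon$-optimal policy has entropy at most $\frac12\log(nm/\varepsilon)+O(1)$.

Theorem 3.2 also describes the effect of leaving this range. For fixed $N\ge m$, the worst-case value of diversity grows linearly in $n$ up to $n\approx m$, and then decays exponentially in $n/m$. No choice of rewards in $[0,1]$ avoids this decay.

## 4 Beyond the worst case: weights, smooth rewards and the Softmax

### 4.1 Non-uniform reward function distributions

Unlikely reward functions should count for less. Define the effective ensemble size $m_\rho=(\sum_k\sqrt{\alpha_k})^2$, which lies between $1$ and $m$.

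**Proposition 4.1.** *For every ensemble and every $N\ge n$, we have $\Delta_N(\rho)\lesssim n\,m_\rho/N^2$.*

On a finite action space, the proof shows that greedy elimination achieves this bound. Start from an optimal policy, and repeatedly delete the action whose removal costs least after the remaining probabilities are re-optimized. Each re-optimization is a concave maximization problem.

### 4.2 Smooth rewards have the same exponent in every dimension

One might expect the cost of a small support to depend on the dimension of the actions. Its exponent does not.

**Theorem 4.2. Exact exponent for smooth ensembles.** *Let $\mathcal Y\subset\mathbb R^d$ be compact, and let each $R_k$ be continuous on $\mathcal Y$ and twice continuously differentiable in its interior. Let $U$ be the set of interior points at which some $\nabla R_k$ is non-zero, and let $\pi^*$ be an optimal policy. Then $\pi^*$ has no atoms in $U$. If $\pi^*(U)>0$, there are constants $0<c_1\le c_2$, depending on $\rho$ and $n$, such that*
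$$
c_1N^{-2}\le\Delta_N(\rho)\le c_2N^{-2}\qquad\text{for all }N\ge1 .
$$

This covers the Gaussian rewards in the uncertain-reward experiment of GX-Chen et al. (2026), before the actions are discretized.

**Corollary 4.3.** *Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, and let $R_k(y)=\exp(-|y-\theta_k|^2/2\sigma^2)$, with centres $\theta_k$ in the interior of $\mathcal Y$ that are not all equal. Then $\Delta_N(\rho)=\Theta(N^{-2})$, and every optimal policy is atomless.*

In particular, an optimal policy gives probability zero to the set of actions that maximize some reward. In the one-hot setting, that set receives probability one.

### 4.3 The Softmax pays for far fewer actions

The second set function used by GX-Chen et al. (2026) is $f(r_1,\dots,r_n)=\sum_ir_ie^{r_i}/\sum_ie^{r_i}$. Let $\Delta_N^{\mathrm{Softmax}}$ be the analogue of $\Delta_N$ with $f$ in place of the max in (1).

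**Proposition 4.4.** *For every ensemble, $n\ge2$ and $N\ge1$, we have $\Delta_N^{\mathrm{Softmax}}(\rho)\le28\cdot2^{-\lfloor(N-1)/m\rfloor}$.*

On each ensemble of Corollary 4.3, accuracy $\varepsilon$ thus takes $\Theta(\varepsilon^{-1/2})$ actions under Max and $O(\log(1/\varepsilon))$ actions under Softmax. Binary rewards cannot reveal this difference.

## 5 Related work

**Objectives over sets of actions.** Equation (1) is the ROSA+Max objective of GX-Chen et al. (2026). In bandits it agrees with ReMax (Koyamada et al., 2024; Nishimori et al., 2026). For a single reward, Tang et al. (2025) give gradient estimators, and Matrenok et al. (2026) derive the KL-regularized optimal policy. Lemma 3.1 is an elementary calculation of the same kind. For sets chosen jointly under random linear scalarizations, Bahlous-Boldi et al. (2026) show that the optimal value strictly increases with the set size until every supported response is included. We are not aware of earlier rates for the support size of near-optimal policies under (1).

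**Discrepancy and quadrature.** Our pruning arguments borrow from discrepancy theory. Moving to a vertex while preserving linear constraints is the method of Beck and Fiala (1981). Cutting several orders into blocks appears in Bohus (1990), and Hadamard matrices are a standard source of lower bounds (Spencer, 1985). Spencer, Srinivasan and Tetali (2001) bound the discrepancy of $m$ permutations of $K$ points by $O(\sqrt m\log K)$. Combined with repeated halving and Lemma 3.1, that bound leads to a loss of order $n^2m\log^2N/N^2$. Theorem 3.2 removes the logarithms and a factor of at least $n$, and finds the exponential term.

For $n=2$ the remainder in (2) is a squared kernel distance. This connects the problem to positively weighted kernel quadrature (Hayakawa et al., 2022), which also works by cancelling leading eigendirections. Logarithm-free eigenvalue bounds are known for sampling recovery (Dolbeault et al., 2023), but they allow signed weights, which do not define a policy. Deleting one coordinate and compensating along flat directions is the idea of Optimal Brain Surgeon (Hassibi and Stork, 1993).

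**Spreading under repulsion.** Balagué et al. (2013) show that singular pairwise repulsion forces minimizers of interaction energies to spread out. The first part of Theorem 4.2 is an instance of the same mechanism for an $n$-action objective. Its lower bound then follows the usual argument for scalar quantization (Graf and Luschgy, 2000).

## 6 Conclusion

We determined how much ROSA+Max can gain from using more than $N$ actions, for every ensemble size and action set size. Graded rewards can make infinitely many behaviours optimal, but a finite ensemble values those beyond the first $N$ at only $O(N^{-2})$, and the Softmax values them exponentially less. These results concern the unregularized objective, and do not say which near-optimal policy gradient training will find. We have not optimized the absolute constants.

# APPENDICES

## A Proofs

The function $V$ is non-increasing in $N$. It is non-decreasing in $m$, since a reward function can be duplicated and its weight split.

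### A.1 The exact expansion

*Proof of Lemma 3.1.* The maximum of $n$ independent draws has distribution function $F_k^n$, so $\mathcal J(\pi)=\sum_k\alpha_k\int_0^1(1-F_k^n)\,dt$. By Fubini's theorem,
$$
\int\Phi_k(R_k)\,d(\pi-\pi')=\int_0^1F_k^{n-1}(G_k-F_k)\,dt .
$$
These two identities give (2).

If $\phi\le c$ on $A$, both terms in (2) are non-negative for every $\pi'$ concentrated on $A$. Conversely, moving a fraction $\epsilon$ of all mass to $y\in A$ makes (2) equal to $n\epsilon(c-\phi(y))+O(\epsilon^2)$, so optimality forces $\phi(y)\le c$. Since $c$ is the mean of $\phi$, equality then holds almost everywhere. ∎

We will use the following bounds, valid for $F,G\in[0,1]$:
$$
\tfrac1{12}F^n\min\{1,n^2(G-F)^2\}\le D(F,G)\le n^2\max\{F,G\}^{n-2}(G-F)^2.\tag{3}
$$
Taylor's theorem gives $D(F,G)=\binom n2\zeta^{n-2}(G-F)^2$ for some $\zeta$ between $F$ and $G$, which proves the upper bound. For the lower bound, move $G$ towards $F$ until their distance is $F\min\{|G-F|,1/n\}$. This can only decrease $D$. Afterwards $\zeta^{n-2}\ge F^{n-2}(1-1/n)^{n-2}\ge F^{n-2}/e$, and $\binom n2\ge n^2/4$.

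### A.2 Two elementary upper bounds

**Lemma A.1.** *We have $V(m,n,N)\le(n-1)/(2N)$. If $N\le m$, then also $V(m,n,N)\le1-N/m+q^n$.*

*Proof.* Let $\hat\pi$ be the empirical distribution of $N$ independent draws from a policy $\pi$. Sampling $n$ times from $\hat\pi$ selects $K$ distinct indices, where $\mathbb EK\ge n-\binom n2/N$. Given the indices, the selected actions are $K$ independent draws from $\pi$. Concavity in $K$ gives $1-F^K\ge(K/n)(1-F^n)$. Hence $\mathbb E\mathcal J(\hat\pi)\ge(1-\frac{n-1}{2N})\mathcal J(\pi)$.

For the second claim, play uniformly over near-maximizers of the $N$ most likely rewards, and compare with $\sum_k\alpha_k\sup R_k\ge\sup\mathcal J$. The other rewards have total weight at most $1-N/m$. Each chosen action is missed with probability at most $(1-1/N)^n\le q^n$. ∎

In particular, finitely supported policies approach $\sup\mathcal J$.

### A.3 Lower bounds

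We first show how to make a chosen policy optimal.

**Lemma A.2.** *Let $u_1,\dots,u_m:\mathcal Y\to[0,1]$ have a constant sum. Let $\pi$ be a policy such that $H_k(s)=\pi(u_k\le s)\ge\beta>0$ for all $k$ and all $s\in[0,1]$. There is an ensemble of $m$ equally likely rewards such that every policy $\pi'$, with $H'_k(s)=\pi'(u_k\le s)$, satisfies*
$$
\mathcal J(\pi)-\mathcal J(\pi')\ge\frac{\beta^n}{12m}\sum_{k=1}^m\int_0^1\min\{1,n^2(H_k'(s)-H_k(s))^2\}\,ds.\tag{4}
$$

*Proof.* Set $R_k(y)=\int_0^{u_k(y)}(\beta/H_k(s))^{n-1}ds$. This lies in $[0,1]$ and is strictly increasing in $u_k(y)$. A change of variables gives $\Phi_k(R_k)=\beta^{n-1}u_k$, so $\phi$ is constant and the first term of (2) vanishes. The same change of variables turns the second term into
$$
\frac1m\sum_k\int_0^1D(H_k,H_k')(\beta/H_k)^{n-1}ds .
$$
Now apply (3) and $H_k\ge\beta$. ∎

**Lemma A.3.** *If $N\ge m$, then $V(m,n,N)\gtrsim m\min\{m,n\}\,q^n/N^2$.*

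*Proof.* Throughout, $\pi'$ is any policy on at most $N$ actions.

**Case $m\le n$.** Let $\mathcal Y$ be the circle $\mathbb R/m\mathbb Z$, and let $u_k(y)=(1-\operatorname{dist}(y,k))_+$. These functions sum to $1$. Let $\pi$ have density $1/(2n)$, together with an atom of mass $1/m-1/(2n)$ at each integer. For $0\le s<1$,
$$
H_k(s)=q-\frac1{2n}+\frac sn .
$$
Since $q\ge1/2$, we may take $\beta=q(1-1/n)$, and then $\beta^n\ge q^n/4$.

Let $N_k$ count the atoms of $\pi'$ with $u_k>0$, so that $\sum_kN_k\le2N$. We can split $(0,1)$ into at most $N_k+1$ intervals on which $H'_k$ is constant. On such an interval, of length $h$, the integrand in (4) has the form $\min\{1,(s-s_0)^2\}$, and its integral is at least $h^3/12$. By convexity, the $k$-th integral is at least $(N_k+1)^{-2}/12$. By convexity again, the average over $k$ is at least $(2N/m+1)^{-2}/12$. Thus (4) is $\gtrsim q^nm^2/N^2$.

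**Case $n<m<4n$.** The previous case gives $V(m,n,N)\ge V(n,n,N)\gtrsim n^2/N^2\gtrsim nm/N^2$.

**Case $m\ge4n$.** Let $h$ be the largest power of two with $4nh\le m$, and let $S\in\{\pm1\}^{h\times h}$ be a Hadamard matrix. Put $L=\lceil4N/(nh)\rceil\ge16$. The actions are the triples $(g,i,j)\in[n]\times[L]\times[h]$. There are $K=nLh\in[4N,5N]$ of them, and $\pi$ is uniform.

For each $g\in[n]$, $r\in[h]$ and $\sigma\in\{\pm1\}$, we define two functions. Both vanish on actions whose first coordinate is not $g$. On $(g,i,j)$ they equal
$$
u_{g,r,\sigma}=\frac{i-1+\mathbf 1[S_{rj}=\sigma]}{L}\qquad\text{and}\qquad1-u_{g,r,\sigma}.
$$
These $4nh$ functions sum to $2h$. Lemma A.2 applies to them with $\beta=1-1/n$, so $\beta^n\ge1/4$.

Call $(g,i)$ *good* if the $h$ actions $(g,i,\cdot)$ contain at most $h/2$ atoms of $\pi'$ and have $\pi'$-mass at most $4/(nL)$. At most $2N/h\le nL/2$ pairs fail the first condition, and at most $nL/4$ fail the second. So at least $nL/4$ pairs are good.

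For a good pair, put $v_j=\pi'(g,i,j)-1/K$. Then
$$
n|(Sv)_r|\le\frac5L\le1\quad\text{for all }r,\qquad \|Sv\|_2^2=h\|v\|_2^2\ge\frac{h^2}{2K^2}.
$$
For $s\in(\frac{i-1}L,\frac iL)$, the set $\{u_{g,r,\sigma}>s\}$ consists of all $(g,i',j)$ with $i'>i$, and of those $(g,i,j)$ with $S_{rj}=\sigma$. The errors $H'(s)-H(s)$ for the two signs $\sigma$ therefore differ by $|(Sv)_r|$. One of them has absolute value at least $|(Sv)_r|/2$.

Each good pair thus contributes at least $n^2\|Sv\|_2^2/(4L)$ to the sum in (4). The loss is
$$
\gtrsim\frac1{nh}\cdot nL\cdot\frac{n^2h^2}{LK^2}=\frac{n^2h}{K^2}\gtrsim\frac{nm}{N^2},
$$
as required. ∎

### A.4 Pruning directions

Call a finitely supported policy *balanced* if it is optimal among policies on its own support. Maximizing $\mathcal J$ over the policies on a given finite set produces a balanced policy. So we can balance any finitely supported policy without lowering its value or enlarging its support.

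Let $\pi$ be balanced, with support $A$ and masses $p_y>0$. For each $k$, order $A$ by decreasing $R_k$, breaking ties arbitrarily. Lay the masses along $[0,1]$ in that order, and let $I_k(y)$ be the interval occupied by $y$. The set $\{y\in A:R_k(y)>t\}$ is an initial segment of the order, of mass $x_k(t)=1-F_k(t)$.

A vector $\xi\in[-1,1]^A$ with $\sum_yp_y\xi_y=0$ defines a policy $\pi'(y)=p_y(1+\xi_y)$. Since $\phi$ is constant on $A$, Lemma 3.1 gives
$$
\mathcal J(\pi)-\mathcal J(\pi')=\sum_k\alpha_k\int_0^1D(F_k,F_k-\delta_k)\,dt,\qquad\delta_k(t)=\sum_{y:R_k(y)>t}p_y\xi_y.\tag{5}
$$
Every action with $\xi_y=-1$ leaves the support. The next lemma supplies such vectors on a subset $B\subseteq A$, and we extend them by zero.

**Lemma A.4.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^B$ with trace $\tau$, where $|B|=b\ge1$. Impose at most $b/4$ homogeneous linear constraints. Then:*

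*(a) some solution $\xi\in[-1,1]^B$ has a coordinate equal to $-1$, with $\|\xi\|_2^2\le2$ and $Q(\xi)\le8\tau/b$;*

*(b) some solution $\xi\in[-1,1]^B$ has at least $b/4$ coordinates equal to $-1$, with $Q(\xi)\le4\tau$.*

*Proof.* At most $b/4$ eigenvalues of $Q$ exceed $4\tau/b$. The solutions orthogonal to the corresponding eigenvectors form a subspace $E$ of dimension at least $b/2$. On $E$ we have $Q(\xi)\le(4\tau/b)\|\xi\|_2^2$.

For (a), let $P$ be the orthogonal projection onto $E$, and let $P_{yy}\ge1/2$ be its largest diagonal entry. Take $\xi_z=-P_{zy}/P_{yy}$. Then $\xi_y=-1$ and $\|\xi\|_2^2=1/P_{yy}\le2$. Also $|\xi_z|\le1$, because $|P_{zy}|\le\sqrt{P_{zz}P_{yy}}\le P_{yy}$.

For (b), a vertex of the polytope $E\cap[-1,1]^B$ has at least $\dim E$ coordinates equal to $\pm1$. Either that vertex or its negative has the required properties. ∎

### A.5 Upper bound, small action sets

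*Proof of Proposition 4.1.* The claim is trivial for $N<16$. We show that a balanced policy on $K\ge\max\{n,16\}$ actions can drop an action at cost $\lesssim nm_\rho/K^3$.

Let $B=\{y\in A:p_y\le2/K\}$, so that $|B|\ge K/2$. Put
$$
L_k=\Big\lceil\frac K{16}\sqrt{\frac{\alpha_k}{m_\rho}}\Big\rceil .
$$
Let $a_k(y)$ be the left endpoint of $I_k(y)$. Split the $k$-th order into at most $L_k$ consecutive blocks, according to the value of $\lceil L_ke^{-na_k(y)/2}\rceil$. Require $\sum p_y\xi_y=0$ on every block. The constraint on the total mass is common to all $k$, so the number of independent constraints is at most
$$
1+\sum_k(L_k-1)\le1+K/16\le|B|/4 .
$$

The initial segment $\{R_k>t\}$ consists of whole blocks and a possibly empty proper part $P_k(t)$ of one further block. Only $P_k(t)$ contributes to $\delta_k(t)$. Suppose it is non-empty, and write $x=x_k(t)$ and $w=\pi(P_k(t))$. The first action of $P_k(t)$ and the first action after it lie in the same block, with left endpoints $x-w$ and $x$. Hence
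$$
\frac{nw}2e^{-nx/2}\le e^{-n(x-w)/2}-e^{-nx/2}\le\frac1{L_k}.
$$
It follows that the quadratic form
$$
Q(\xi)=n^2\sum_k\alpha_k\int_0^1e^{-nx_k(t)/2}\Big(\sum_{y\in P_k(t)\cap B}p_y\xi_y\Big)^2dt
$$
has trace at most $n^2\sum_k\alpha_k\cdot\frac2K\cdot\frac2{nL_k}\le64nm_\rho/K^2$.

Take $\xi$ from Lemma A.4(a). By the Cauchy–Schwarz inequality, $|\delta_k|\le2\sqrt{x_k/K}\le x_k/2+2/K$. Since $K\ge n$,
$$
\max\{F_k,F_k-\delta_k\}^{n-2}\le(1-x_k/2+2/K)^{n-2}\le e^3e^{-nx_k/2}.
$$
By (3) and (5), the cost is at most $e^3Q(\xi)\lesssim nm_\rho/K^3$.

Now start from any finitely supported policy. Alternately balance it and drop an action, until at most $N$ actions remain. The total cost is $\lesssim\sum_{K>N}nm_\rho/K^3\le nm_\rho/N^2$. Finitely supported policies approach $\sup\mathcal J$, so the result follows. ∎

### A.6 Upper bound, large action sets

When $n>m$, we must keep the factor $q^n$. Moving a mass much larger than $1/n$ can change $F_k^n$ exponentially, so more care is needed.

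**Lemma A.5.** *Let $n>m$, and let $\pi$ be balanced on $K$ actions, where $L=K/m\ge1200$. Then at least $K/16$ actions can be dropped at cost $\lesssim q^n/L^2$.*

*Proof.* We have $\phi=c$ on $A$. If $c=0$, every reward is constant on $A$, and a single action is as good as $\pi$. So assume $c>0$, and define on $A$
$$
u_k(y)=\frac{\alpha_k\Phi_k(R_k(y))}c,\qquad\gamma(y)=\sum_k\min\{u_k(y),1-u_k(y)\}^{1/4}.
$$
The $u_k$ are non-negative and sum to $1$, and each has minimum $0$. The function $\gamma$ is small at actions that mainly serve a single reward. Put
$$
M=\frac{q^n}{mc},\qquad\Gamma=\sum_yp_y\gamma(y).
$$

**Step 1: most of the mass serves a single reward.** We show that
$$
M\ge\frac14,\qquad\Gamma\lesssim\frac mn\log(M+2).\tag{6}
$$
Let $\tilde x_k(s)=\pi(u_k>s)$. The substitution $s=\alpha_k\Phi_k(t)/c$ maps $[\min_AR_k,\max_AR_k]$ increasingly onto $[0,\max_Au_k]$. It shows that the integral of $(1-\tilde x_k)^{-(n-1)}$ over the latter interval is at most $\alpha_k/c$. Beyond that interval the integrand is $1$. Hence
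$$
\frac1m\sum_k\int_0^1(1-\tilde x_k(s))^{-(n-1)}ds\le\frac1{mc}+1 .
$$

Draw $(k,s)$ uniformly from $[m]\times[0,1]$, and let $Z=(n-1)(\tilde x_k(s)-1/m)/q$. Then $\mathbb EZ=0$, because $\sum_ku_k=1$. The inequality $1-x\le qe^{-(x-1/m)/q}$ gives
$$
1\le\mathbb Ee^Z\le q^{n-1}\Big(\frac1{mc}+1\Big)\le2M+\frac12,
$$
where we used $q\ge1/2$ and $q^{n-1}\le q^m\le1/2$. This proves $M\ge1/4$.

At any action, at most one $u_k$ exceeds $1/2$, and for that index $(1-u_k)^{1/4}\le\sum_{j\ne k}u_j^{1/4}$. Also $u^{1/4}-u\ge\frac25u^{1/4}$ for $u\le1/2$. Therefore $\gamma\le5(\sum_ku_k^{1/4}-1)$.

Let $w(s)=\frac14s^{-3/4}$, a probability density on $[0,1]$ with $\int w\log w<\infty$. By the Gibbs variational inequality,
$$
\frac\Gamma5\le\sum_k\int_0^1w(s)\Big(\tilde x_k(s)-\frac1m\Big)ds=\frac{mq}{n-1}\mathbb E[w(s)Z]\le\frac{mq}{n-1}\Big(\log\mathbb Ee^Z+\int_0^1w\log w\Big).
$$
This proves (6).

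**Step 2: the tops of the orders overlap little.** Put $\Lambda=\log((M+1)L^2)$, and define $X\in(0,1)$ by $(1-X)^n=q^ne^{-\Lambda}$. Then
$$
(1-X)^n\le\frac{q^n}{L^2},\qquad mX-1\le\frac{m\Lambda}n .
$$
Let $T_k$ be the set of actions whose interval $I_k(y)$ starts before $X$, so that $\pi(T_k)\ge X$. Call the first and last actions of each $T_k$ *special*. Let $\deg(y)$ be the number of sets $T_k$ containing $y$, and let $W$ be the set of non-special actions of degree at least $2$. We claim that
$$
\Omega:=\sum_{y\in W}p_y\deg(y)\le\min\Big\{m,\ \frac{2m(\Lambda+1)}n\Big\}.\tag{7}
$$

The bound by $m$ is immediate. For the other bound, let $b_y=\sum_k|I_k(y)\cap[0,X]|$ and $d_y=(p_y-b_y)_+$. We have $\sum_yb_y=mX$, and $b_y=p_y\deg(y)$ for $y\in W$. Therefore
$$
\frac\Omega2\le\sum_y(b_y-p_y)_+=mX-1+\sum_yd_y .
$$

For each $k$, we have $d_y\le|I_k(y)\setminus[0,X]|$. If $t<R_k(y)$, then $x_k(t)$ is at least the right endpoint of $I_k(y)$. So $\Phi_k(R_k(y))\le(1-x)^{n-1}$ for every $x\in I_k(y)$. Using $\phi(y)=c$, we obtain
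$$
c\sum_yd_y=\sum_k\alpha_k\sum_yd_y\Phi_k(R_k(y))\le\int_X^1(1-x)^{n-1}dx=\frac{q^ne^{-\Lambda}}n .
$$
Hence $\sum_yd_y\le(m/n)Me^{-\Lambda}\le m/n$, which proves (7).

**Step 3: if $|W|<K/2$, merge.** In this case at least $K/2-2m\ge K/16$ non-special actions have degree at most $1$. Move the mass of each one to the first action of the set $T_k$ that contains it, or of $T_1$ if there is none.

For every $k$, each action of $T_k$ either stays or moves to the top of the $k$-th order. The new mass of $\{R_k>t\}$ is therefore at least $\min\{x_k(t),X\}$. The cost is at most $(1-X)^n\le q^n/L^2$.

**Step 4: if $|W|\ge K/2$, reweight.** Let $B$ consist of the actions $y\in W$ with $p_y\le8\Omega/K$ and $p_y\gamma(y)\le8\Gamma/K$. By Markov's inequality, $|B|\ge K/4$. We impose two families of constraints on $\xi\in\mathbb R^B$.

First, cut each $T_k\cap B$ greedily into consecutive blocks of mass at most $\eta=72\Omega/K$, all but the last having mass at least $64\Omega/K$. Require $\sum p_y\xi_y=0$ on each block. Since $\sum_k\pi(T_k\cap B)\le\Omega$, there are at most $K/64+m$ blocks.

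Second, let $\ell=\lfloor L/64\rfloor$. Partition $[0,1]$ into $2\ell$ cells with endpoints $i^2/(2\ell^2)$ and $1-i^2/(2\ell^2)$, for $0\le i\le\ell$. For each $k$ and each cell $C$, require $\sum_{y:u_k(y)\in C}p_y\xi_y=0$. This adds at most $K/32$ constraints, and implies $\sum_yp_y\xi_y=0$. The total number of constraints is at most $K/16\le|B|/4$.

For $s$ in a cell $C$, define
$$
\tilde\delta_k(s)=\begin{cases}\displaystyle\sum_{y:\,u_k(y)\in C,\ u_k(y)>s}p_y\xi_y,&s<1/2,\\[3ex] \displaystyle-\sum_{y:\,u_k(y)\in C,\ u_k(y)\le s}p_y\xi_y,&s>1/2,\end{cases}
\qquad Q(\xi)=\sum_k\int_0^1\tilde\delta_k(s)^2ds .
$$
Under the constraints, $\tilde\delta_k(s)=\sum_{y:u_k(y)>s}p_y\xi_y$. The substitution of Step 1 then gives
$$
\sum_k\alpha_k\int_0^1F_k^{n-1}\delta_k^2\,dt=c\,Q(\xi).\tag{8}
$$

An action $y$ appears in the sum defining $\tilde\delta_k(s)$ only for $s$ in an interval of length at most $2\min\{u_k(y),1-u_k(y)\}^{1/2}/\ell$. Summing over $k$ and using (6),
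$$
\operatorname{tr}Q\le\frac2\ell\sum_{y\in B}p_y^2\gamma(y)^2\lesssim\frac{\Gamma^2}{LK}\lesssim\frac{m\log^2(M+2)}{n^2L^2}.\tag{9}
$$
Take $\xi$ from Lemma A.4(b). It drops at least $K/16$ actions, and $Q(\xi)\le4\operatorname{tr}Q$.

**Step 5: the cost of reweighting.** Fix $k$ and $t$, and write $F=F_k(t)$, $G=F-\delta_k(t)$ and $F_*=1-X$. Both $\{R_k>t\}$ and $T_k$ are initial segments, so one contains the other.

Suppose that $\{R_k>t\}$ contains $T_k$. The mass of $T_k$ is preserved and $|\xi_y|\le1$, so $|G-F|\le F_*-F$. If $G\ge F$, then $D(F,G)\le G^n\le F_*^n$. If $G<F$, then $D(F,G)\le nF^{n-1}(F_*-F)\le F_*^n$. In both cases $D(F,G)\le q^n/L^2$.

Suppose instead that $\{R_k>t\}\subseteq T_k$. The block constraints give $|\delta_k(t)|\le\eta$, and (7) gives $\eta\le72/L\le1/12$. Treating $F\ge1/4$ and $F<1/4$ separately in (3), we get
$$
D(F,G)\le4n^2e^{4n\eta}F^{n-1}\delta_k(t)^2+n^23^{2-n}\eta^2 .
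$$
The last term is $\lesssim q^n/L^2$, because $q\ge1/2$. By (7) and $L\ge1200$,
$$
e^{4n\eta}\le\big(e(M+1)L^2\big)^{576/L}\lesssim\sqrt{M+1}.
$$

Combining these estimates with (5), (8), (9) and $c=q^n/(mM)$, the cost is
$$
\lesssim\frac{q^n}{L^2}\Big(1+\frac{\sqrt{M+1}\,\log^2(M+2)}{M}\Big).
$$
The bracket is bounded, since $M\ge1/4$. ∎

### A.7 The worst-case value of diversity

We can now assemble the main result.

*Proof of Theorem 3.2.* **Case $N\ge m$.** The lower bound is Lemma A.3. If $n\le m$, the upper bound follows from Proposition 4.1, since $m_\rho\le m$ and $q^n\ge1/4$.

Let $n>m$. For $N\le1200m$, Lemma A.1 gives $V(m,n,N)\le V(m,n,m)\le q^n$, which suffices. For larger $N$, start from any finitely supported policy. Alternately balance it and apply Lemma A.5, until at most $N$ actions remain. The support sizes $K$ at which the lemma is applied all exceed $N$, and each is at most $15/16$ of the previous one. The costs, each $\lesssim q^nm^2/K^2$, therefore sum to $\lesssim q^nm^2/N^2$.

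**Case $N\le m$ and $n\le m$.** The bracket in the statement lies in $[1/4,2]$. The upper bound follows from Lemma A.1 and $V\le1$. For the lower bound, put $m'=\max\{N,n\}\le m$. Lemma A.3 gives
$$
V(m,n,N)\ge V(m',n,m')\gtrsim n/m'=\min\{1,n/N\}.
$$

**Case $N\le m<n$.** The upper bound is the second part of Lemma A.1. Lemma A.3 gives $V(m,n,N)\ge V(m,n,m)\gtrsim q^n$. For $m$ equally likely one-hot rewards on distinct actions, the uniform policy has value $1-q^n$, while a policy on $N$ actions has value at most $N/m$. So also $V(m,n,N)\ge1-N/m-q^n$. Together these give $V(m,n,N)\gtrsim1-N/m+q^n$, as required. ∎

### A.8 Smooth rewards

*Proof of Theorem 4.2.* Optimal policies exist, because $\mathcal J$ is weakly continuous and $\mathcal Y$ is compact. Define $F_k$, $\Phi_k$ and $\phi$ from $\pi^*$. Let $U_k$ be the set of interior points with $\nabla R_k\ne0$.

For $\pi^*$-almost every $y\in U_k$, the function $\phi$ attains its maximum at $y$, and $r=R_k(y)$ satisfies $F_k(r)>0$. Fix such a $y$. For small $a>0$, let $h=a\nabla R_k(y)/|\nabla R_k(y)|^2$.

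Every $\Phi_j$ is convex and $1$-Lipschitz on $\mathbb R$, and $R_j(y\pm h)=R_j(y)\pm\nabla R_j(y)\cdot h+O(a^2)$. Using convexity to discard the terms with $j\ne k$,
$$
0\ge\phi(y+h)+\phi(y-h)-2\phi(y)\ge\alpha_k\big[\Phi_k(r+a)+\Phi_k(r-a)-2\Phi_k(r)\big]-O(a^2).
$$
The bracket equals $\int_0^a[F_k(r+s)^{n-1}-F_k(r-s)^{n-1}]\,ds$, which is at least
$$
\frac a2F_k(r)^{n-2}\big[F_k(r+a/2)-F_k(r-a/2)\big].
$$
So the law of $R_k$ under $\pi^*$ has a finite upper symmetric derivative at $r$.

A finite singular measure on $\mathbb R$ has infinite symmetric derivative almost everywhere with respect to itself (Rudin, 1987, Theorem 7.15). Hence the image of $\pi^*|_{U_k}$ under $R_k$ is absolutely continuous. In particular, $\pi^*$ has no atoms in $U=\bigcup_kU_k$.

Suppose that $\pi^*(U_k)>0$ for some $k$. Then there are $\beta>0$ and a set $E\subset[0,1]$ of positive Lebesgue measure on which $F_k\ge\beta$ and $F_k'\ge\beta$. For any constant $g$, the set $\{t\in E:|F_k(t)-g|\le\epsilon\}$ has measure at most $2\epsilon/\beta$. Taking $\epsilon=\beta|E'|/4$ gives
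$$
\int_{E'}(F_k-g)^2dt\ge\frac{\beta^2|E'|^3}{32}\qquad\text{for every measurable }E'\subseteq E .
$$

If $\pi'$ uses at most $N$ actions, then $G_k$ takes at most $N+1$ values. Apply the last inequality on each of its level sets. By (2), (3), the optimality of $\pi^*$ and convexity,
$$
\mathcal J(\pi^*)-\mathcal J(\pi')\ge\frac{\alpha_k\beta^n}{12}\int_E(F_k-G_k)^2dt\ge\frac{\alpha_k\beta^{n+2}|E|^3}{384(N+1)^2}.
$$
This is the lower bound. The upper bound follows from Theorem 3.2. ∎

*Proof of Corollary 4.3.* Project each action onto the convex hull of the centres. This leaves points of the hull unchanged, and strictly increases every reward at all other points. An optimal policy is therefore concentrated on the hull, which lies in the interior of $\mathcal Y$. The gradient of $R_k$ vanishes only at $\theta_k$, and the centres are not all equal. So $U$ is the whole interior, and Theorem 4.2 applies with $\pi^*(U)=1$. ∎

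### A.9 The Softmax set function

*Proof of Proposition 4.4.* Let $s=\lfloor(N-1)/m\rfloor$, and let $\pi$ be any policy. By the moment matching theorem of Section 2.1, some policy $\pi'$ on at most $ms+1\le N$ actions gives every $R_k$ the same first $s$ moments as $\pi$ does.

Fix $r_2,\dots,r_n\in[0,1]$. Put $S=\sum_{i\ge2}e^{r_i}\ge n-1$ and $\bar r=\sum_{i\ge2}r_ie^{r_i}/S\in[0,1]$. Then
$$
f(z,r_2,\dots,r_n)-\bar r=\frac{e^z(z-\bar r)}{e^z+S}.
$$
On the complex disc $|z-\frac12|\le1$ we have $\operatorname{Re}e^z>0$. The right-hand side is therefore analytic there, and bounded by $\frac32e^{3/2}/(n-1)\le7/(n-1)$. By Cauchy's estimates, its Taylor polynomial of degree $s$ at $\frac12$ approximates it on $[0,1]$ to within $7\cdot2^{-s}/(n-1)$.

Replacing one of the $n$ draws from $\pi$ by a draw from $\pi'$ thus changes the expected score by at most $14\cdot2^{-s}/(n-1)$. Replacing all $n$ draws in turn changes it by at most $28\cdot2^{-s}$, as required. ∎
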